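\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}_p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tS}{\widetilde{\bm\Sigma}}
\newcommand{\tX}{\widetilde{\mathbf X}}
\newcommand{\tK}{\widetilde{\mathbf K}}
\newcommand{\iu}{\mathsf{i}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Proof of Validity for Matrix-Valued Kernels on Graphs with Euclidean Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filosi, Porcu, Emery, Agostinelli and Alegr\'ia introduced a matrix-valued resistance metric on graphs with Euclidean edges, and proved that its completely monotone transforms are covariance functions. Most of their argument serves to show that the Gaussian field behind the metric exists, which is done by inverting a singular block precision matrix. We give a proof that uses no precision matrix. Along each non-constant eigenvector of the graph Laplacian, the prescribed covariance assigns one correlation coefficient to all pairs of variables, and a scalar inequality places this coefficient between $0$ and $1$. The field can therefore be written down, and its characteristic function yields the kernels. One argument covers both scalar- and matrix-valued transforms, over the full range of parameters. The precision matrix and strict positive definiteness are obtained afterwards as by-products.
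\end{abstract}

\section{Introduction}
\subsection{Context: Kernels on Metric Graphs}
Measurements along roads or rivers call for random fields indexed by all the points of a graph, including those inside the edges. \citet{amr} define the resistance metric $d_R$ on a graph with Euclidean edges as the variogram of an auxiliary Gaussian field, and show that completely monotone functions of $d_R$ are covariances. \citet{bs} extend this result to a family of metrics on arbitrary compact metric graphs. A different approach, through differential equations, is taken by \citet{bsw}. These works concern scalar fields.

For fields with $p\ge2$ components, \citet{fpeaa} construct a matrix-valued metric $\mat D$ whose diagonal entries equal $d_R$; see also the thesis of \citet{thesis}. Their main result, Theorem~3.1 together with its extension Theorem~3.2, states that
\[
 \big[\psi\big(\xi\,g(D_{ij}(u,v))\big)\big]_{i,j=1}^p
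 \qquad\text{and}\qquad
 \Big[\int_{[0,\infty)}e^{-tD_{ij}(u,v)^\theta}F_{ij}({\rm d}t)\Big]_{i,j=1}^p
\]
are covariance functions. Here $\psi$ is completely monotone, $g$ is a Bernstein function, $\xi>0$, $0<\theta\le1$, and $\mat F$ is a positive semidefinite measure. Their Mat\'ern, Cauchy and Shkarofsky--Gneiting models are derived from it. More recently, \citet{alegria} has obtained non-stationary matrix-valued kernels from the scalar metric $d_R$. We know of no proof of the result on $\mat D$ other than the original one, and our comparisons refer to its arXiv text.

\subsection{Challenge}
The metric $\mat D$ is the pseudo-variogram of a Gaussian field $\bm Z$, whose covariance is prescribed by a formula involving a matrix square root. The difficulty is to show that such a field exists.

\citet{fpeaa} work with an $np\times np$ precision matrix $\bm\Theta$, where $n$ is the number of vertices. They show that $\bm\Theta$ belongs to a class of positive semidefinite matrices closed under Moore--Penrose inversion. They then verify the Penrose equations by block multiplication, using two quadratic matrix identities, to identify $\bm\Theta^-$ with the prescribed covariance. This takes their Lemmas A.1--A.5 and Propositions 1--4. To pass from the field to the kernels, they invoke the conditional negative semidefiniteness of pseudo-variograms \citep{ds} and a matrix-valued Schoenberg theorem \citep{zast}. We use none of these results.

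\subsection{The Proof: Road Map}
The proof has two steps.
\begin{enumerate}
\item We expand the prescribed vertex covariance along the eigenvectors of the Laplacian. Each coefficient is a positive multiple of a projection or of a matrix $(1-r)\mat I_p+r\one_{p\times p}$ with $0<r<1$. This constructs the field (Proposition~\ref{prop:modes}).
\item The number $e^{-tD_{ij}(u,v)}$ is a value of the characteristic function of $Z_i(u)-Z_j(v)$. Hence each quadratic form to be tested is the expectation of a non-negative quantity (Theorem~\ref{theo:main}).
\end{enumerate}
The saving comes chiefly from the first step. \citet{fpeaa} already diagonalise the matrices $\mat Q$ and $\mat X$ that enter the covariance. Our observation is that their eigenvalues settle positivity directly. The resulting expansion is a linear model of coregionalisation \citep[see][]{arl}, and Laplacian eigenvectors are a standard tool for kernels on graphs \citep[e.g.,][]{boro}. The device in the second step is classical and goes back at least to \citet{schoenberg}. It is applied to variograms by \citet{allard} and to pseudo-variograms by \citet[Theorem~4.1]{ds}.

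Section~\ref{sec:background} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusions} concludes. All proofs are in Appendix~\ref{app:proofs}; the first two make up the complete proof of the main theorem. Appendix~\ref{app:example} works out an example.

\section{Mathematical Background}\label{sec:background}
\subsection{Notation}
We fix an integer $p\ge2$ and real numbers $\alpha>0$ and $\beta\in[0,1]$. We write $\one_n$ and $\one_{n\times n}$ for the vector and matrix of ones, $\mat I_n$ for the identity, $\bm e_j$ for a coordinate vector, and $\mat A^-$ for a Moore--Penrose inverse. For scalars, or square matrices of equal size, $\M(\mat A,\mat B)$ is the $p\times p$ array with $\mat A$ on the diagonal and $\mat B$ elsewhere. The orthogonal projection of $\R^p$ onto $\one_p^\perp$ is $\bm\Pi:=\mat I_p-\frac1p\one_{p\times p}$. All Gaussian variables are centred.

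\subsection{Gaussian random fields on graphs with Euclidean edges}
A \emph{graph with Euclidean edges} $\G$ is a simple connected graph on a finite set $V$ of $n\ge2$ vertices, in which each edge $e$ is identified with an interval of length $\ell(e)>0$. As in \citet{fpeaa}, the lengths are unrestricted. A point $u\in\G$ is a vertex or a point of an edge. If $u$ lies at relative position $s\in[0,1]$ on the edge from $v_a$ to $v_b$, we put
\[
 \bm\delta_u:=(1-s)\bm e_a+s\bm e_b\in\R^n .
\]
This vector determines $u$, and $\one_n^\top\bm\delta_u=1$.

Let $\mat L$ be the Laplacian matrix for the edge weights $1/\ell(e)$, so that $\bm x^\top\mat L\bm x=\sum_{e=\{v_a,v_b\}}(x_a-x_b)^2/\ell(e)$. By connectedness, it has orthonormal eigenvectors $\bm w_1,\dots,\bm w_n$ with eigenvalues
\[
 \mu_1,\dots,\mu_{n-1}>0,\qquad \mu_n=0,\qquad\text{where }\bm w_n=\one_n/\sqrt n .
\]
We interpolate them along the edges by setting $w_k(u):=\bm\delta_u^\top\bm w_k$.

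A mapping $\mat K:\G\times\G\to\R^{p\times p}$ is the covariance function of a $p$-variate Gaussian field if and only if $\mat K(u,v)=\mat K(v,u)^\top$ and
\begin{equation}\label{eq:psd}
 \sum_{a,b=1}^N\bm c_a^\top\mat K(u_a,u_b)\bm c_b\ge0
\end{equation}
for all $N\ge1$, $u_a\in\G$ and $\bm c_a\in\R^p$. It is \emph{strictly positive definite} if the inequality is strict whenever the $u_a$ are distinct and some $\bm c_a$ is non-zero.

\subsection{Metrics}
Let $B$ be the scalar field that vanishes on $V$ and runs independent standard Brownian bridges along the edges. Its covariance $k_B(u,v)$ equals $\ell(e)(s\wedge s'-ss')$ if $u,v$ lie on a common edge $e$ at relative positions $s,s'$, and is zero otherwise. The \emph{resistance metric} of \citet{amr} is
\begin{equation}\label{eq:dR}
 d_R(u,v):=(\bm\delta_u-\bm\delta_v)^\top(\mat L+\bm e_o\bm e_o^\top)^{-1}(\bm\delta_u-\bm\delta_v)+\Var\big(B(u)-B(v)\big),
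\end{equation}
where $v_o$ is an arbitrary vertex. The \emph{pseudo-variogram} of a $p$-variate field $\bm Z$ is the matrix-valued function with entries $\Var(Z_i(u)-Z_j(v))$.

\subsection{Classes of functions}
Consider functions from $[0,\infty)$ to $[0,\infty)$ that are continuous, and smooth on $(0,\infty)$. Such a function $f$ is \emph{completely monotone} if $(-1)^kf^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge1$. It is a \emph{Bernstein function} if $(-1)^kf^{(k)}\le0$ there for all $k\ge1$. We use two textbook facts \citep[Sections XIII.1 and XIII.4]{feller}.
\begin{description}
\item[(F1)] The completely monotone functions are the Laplace transforms of the finite non-negative Borel measures on $[0,\infty)$. A finite signed measure on $[0,\infty)$ is determined by its Laplace transform.
\item[(F2)] If $f$ is completely monotone and $g$ is a Bernstein function, then $f\circ g$ is completely monotone.
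\end{description}
A function $\bm\Psi$ on $[0,\infty)$ with values in the real symmetric $p\times p$ matrices is called completely monotone if $\bm c^\top\bm\Psi\bm c$ is so for every $\bm c\in\R^p$. A \emph{positive semidefinite measure} is a symmetric matrix $\mat F$ of finite signed Borel measures on $[0,\infty)$ such that $\bm c^\top\mat F\bm c$ is non-negative for every $\bm c\in\R^p$.

\section{General Results}\label{sec:results}
The construction of \citet{fpeaa} is specified by $\bm\Sigma:=\mat L^-$ and
\begin{gather*}
 \mat Q:=\tfrac12\Big(\mat L+\alpha(p-2)\mat I_n+\sqrt{\mat L^2-2\alpha(p-2)\mat L+\alpha^2p^2\mat I_n}\Big),
 \qquad \mat X:=\frac{\bm\Sigma\mat Q-\mat I_n}{\alpha(p-1)},\\
 \tS:=\bm\Sigma+\frac{p-1}{\alpha np^2}\one_{n\times n},
 \qquad \tX:=\mat X+\frac{p^2-p+1}{\alpha np^2(p-1)}\one_{n\times n},
\end{gather*}
with the principal square root. It asks for independent Gaussian fields $\bm Z_V$ and $\bm Z_E$ on $\G$ with respective covariances
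\begin{equation}\label{eq:prescribed}
 \mat K_V(u,v):=\M\big(\bm\delta_u^\top\tS\bm\delta_v,\ \bm\delta_u^\top\tX\bm\delta_v\big),
 \qquad
 \mat K_E(u,v):=k_B(u,v)\,\M(1,\beta).
\end{equation}
We exhibit both fields.

\subsection{Construction for the Vertices}
For $k=1,\dots,n$, put
\begin{equation}\label{eq:r}
 m_k:=\alpha(p-2)-\mu_k,\qquad
 r_k:=\frac{m_k+\sqrt{m_k^2+4\alpha^2(p-1)}}{2\alpha(p-1)} .
\end{equation}

\begin{proposition}\label{prop:modes}
We have $0<r_k<1$ for $k<n$, and
\begin{equation}\label{eq:modes}
 \mat K_V(u,v)=\sum_{k=1}^nw_k(u)w_k(v)\,\mat C_k,
 \qquad
 \mat C_k:=\begin{cases}\mu_k^{-1}\M(1,r_k),&k<n,\\ (\alpha p)^{-1}\bm\Pi,&k=n.\end{cases}
\end{equation}
\end{proposition}

Since $\M(1,r)=(1-r)\mat I_p+r\one_{p\times p}$, every $\mat C_k$ is a covariance matrix. Taking independent vectors $\bm Y_k\sim\mathcal N(\bm0,\mat C_k)$, we obtain a field with covariance $\mat K_V$:
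\[
 \bm Z_V(u):=\sum_{k=1}^nw_k(u)\,\bm Y_k .
\]

\subsection{Construction for the Edges}
Let $B_0,\dots,B_p$ be copies of $B$, independent of each other and of $\bm Z_V$. The field $\bm Z_E$ with components $\sqrt\beta\,B_0+\sqrt{1-\beta}\,B_i$, $i=1,\dots,p$, has covariance $\mat K_E$.

\subsection{The Main Theorem}
The Gaussian field $\bm Z:=\bm Z_V+\bm Z_E$ thus exists. Its pseudo-variogram
\[
 \mat D(u,v):=\big[\Var\big(Z_i(u)-Z_j(v)\big)\big]_{i,j=1}^p
\]
is the metric of \citet{fpeaa}.

\begin{theorem}\label{theo:main}
On any graph with Euclidean edges, for any completely monotone $p\times p$ matrix function $\bm\Psi$ and any Bernstein function $g$,
\[
 \mat K(u,v):=\big[\Psi_{ij}\big(g(D_{ij}(u,v))\big)\big]_{i,j=1}^p
\]
is the covariance function of a $p$-variate Gaussian field. In particular, this holds for the kernels with entries
\begin{enumerate}
\item[(a)] $\psi\big(\xi\,g(D_{ij}(u,v))\big)$, where $\psi$ is completely monotone and $\xi>0$;
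\item[(b)] $\int_{[0,\infty)}e^{-tD_{ij}(u,v)^\theta}F_{ij}({\rm d}t)$, where $0<\theta\le1$ and $\mat F$ is a positive semidefinite measure.
\end{enumerate}
The kernel in (a) is a correlation function exactly when $\psi(\xi g(0))=1$.
\end{theorem}

Cases (a) and (b) are Theorems 3.1 and 3.2 of \citet{fpeaa}. Two points in their wording need comment. First, the condition given there for a correlation function is $\psi(0)=1$. This tacitly requires $g(0)=0$, as $\psi(x)=e^{-x}$ and $g(x)=1+x$ show. Second, their Theorem~3.2 speaks of a field built from the sum $\bm Z_V+\bm Z_E$. In their proof, as in ours, that sum serves to define $\mat D$, and the field with covariance (b) is a different one.

\subsection{Complements and Generalisations}
Nothing in this subsection is needed for Theorem~\ref{theo:main}. We first recover the properties that motivated the choice of $\mat D$ \citep[Propositions 3, 7(2) and 8, and Lemma A.5]{fpeaa}.

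\begin{proposition}\label{prop:properties}
The following statements hold.
\begin{enumerate}
\item $D_{ii}=d_R$ for every $i$, and for all $i\ne j$,
\begin{equation}\label{eq:cross}
 \frac{D_{ij}(u,v)-d_R(u,v)}2=\frac1{\alpha np}+\sum_{k<n}\frac{1-r_k}{\mu_k}w_k(u)w_k(v)+(1-\beta)k_B(u,v).
\end{equation}
\item The covariance matrix $\tK:=\M(\tS,\tX)$ of the vertex values has Moore--Penrose inverse $\bm\Theta:=\M(\mat Q,-\alpha\mat I_n)$. Both matrices are positive semidefinite, with null space $\R\one_{np}$.
\item $D_{ij}(u,v)=0$ only when $i=j$ and $u=v$.
\end{enumerate}
\end{proposition}

The scalar kernels of \citet{amr} are strictly positive definite. The same is true in the multivariate setting.

\begin{proposition}\label{prop:strict}
If neither $\psi$ nor $g$ is constant, then the kernel in Theorem~\ref{theo:main}(a) is strictly positive definite.
\end{proposition}

Finally, the proof of Theorem~\ref{theo:main} uses only that $\bm Z$ is Gaussian. Each $\M(1,r_k)$ in \eqref{eq:modes} may therefore be replaced by an arbitrary correlation matrix. The law of each single component is unchanged, so $D_{ii}=d_R$ still holds. The cross-distances may then vary with the pair $(i,j)$, although the special form of $\bm\Theta$ is lost.

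\section{Conclusions}\label{sec:conclusions}
The validity of the kernels built on $\mat D$ comes down to the inequalities $0<r_k<1$. The exact value of $r_k$, and hence the square root in $\mat Q$, matters only for the shape of the precision matrix. The results of \citet{fpeaa} on Euclidean trees rest on a separate $\ell_1$ embedding and have not been considered here.

\begin{thebibliography}{99}
\bibitem[Alegr\'ia(2026)]{alegria} Alegr\'ia, A. (2026). Non-stationary covariance functions for spatial data on linear networks. arXiv:2602.15328.
\bibitem[Allard et~al.(2020)]{allard} Allard, D., Emery, X., Lacaux, C. and Lantu\'ejoul, C. (2020). Simulating space-time random fields with nonseparable Gneiting-type covariance functions. \emph{Statistics and Computing} 30, 1479--1495.
\bibitem[\'Alvarez et~al.(2012)]{arl} \'Alvarez, M.~A., Rosasco, L. and Lawrence, N.~D. (2012). Kernels for vector-valued functions: a review. \emph{Foundations and Trends in Machine Learning} 4, 195--266.
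\bibitem[Anderes et~al.(2020)]{amr} Anderes, E., M{\o}ller, J. and Rasmussen, J.~G. (2020). Isotropic covariance functions on graphs and their edges. \emph{Annals of Statistics} 48, 2478--2503.
\bibitem[Bolin and Simas(2026)]{bs} Bolin, D. and Simas, A.~B. (2026). Whittle--Mat\'ern metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.
\bibitem[Bolin et~al.(2024)]{bsw} Bolin, D., Simas, A.~B. and Wallin, J. (2024). Gaussian Whittle--Mat\'ern fields on metric graphs. \emph{Bernoulli} 30, 1611--1639.
\bibitem[Borovitskiy et~al.(2020)]{boro} Borovitskiy, V., Azangulov, I., Terenin, A., Mostowsky, P., Deisenroth, M.~P. and Durrande, N. (2020). Mat\'ern Gaussian processes on graphs. arXiv:2010.15538.
\bibitem[D\"orr and Schlather(2021)]{ds} D\"orr, C. and Schlather, M. (2021). Characterization theorems for pseudo-variograms. arXiv:2112.02595.
\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
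\bibitem[Filosi(2025)]{thesis} Filosi, T. (2025). \emph{Gaussian Stochastic Processes on Metric Graphs}. PhD thesis, University of Trento.
\bibitem[Filosi et~al.(2025)]{fpeaa} Filosi, T., Porcu, E., Emery, X., Agostinelli, C. and Alegr\'ia, A. (2025). Vector-valued Gaussian processes and their kernels on a class of metric graphs. arXiv:2501.10208.
\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I.~J. (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society} 44, 522--536.
\bibitem[Zastavnyi(2023)]{zast} Zastavnyi, V.~P. (2023). Analog of Schoenberg's theorem for $a$-conditionally negative definite matrix-valued kernels. \emph{Matematicheskie Zametki} 114, 81--93.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
The function $m\mapsto m+\sqrt{m^2+4\alpha^2(p-1)}$ is positive and strictly increasing on $\R$, and equals $2\alpha(p-1)$ at $m=\alpha(p-2)$. Hence $0<r_k<1$ for $k<n$, and $r_n=1$.

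Since $\mu_k^2-2\alpha(p-2)\mu_k+\alpha^2p^2=m_k^2+4\alpha^2(p-1)$, the matrix $\mat Q$ acts on $\bm w_k$ as multiplication by
\begin{equation}\label{eq:q}
 q_k=\mu_k+\alpha(p-1)r_k .
\end{equation}
For $k<n$ we have $\bm\Sigma\bm w_k=\bm w_k/\mu_k$ and $\one_{n\times n}\bm w_k=\bm0$. So $\tS$ and $\tX$ act on $\bm w_k$ as $1/\mu_k$ and $r_k/\mu_k$. For $k=n$ we have $\bm\Sigma\bm w_n=\bm0$ and $\one_{n\times n}\bm w_n=n\bm w_n$, so they act as
\[
 \frac{p-1}{\alpha p^2}\qquad\text{and}\qquad
 -\frac1{\alpha(p-1)}+\frac{p^2-p+1}{\alpha p^2(p-1)}=-\frac1{\alpha p^2}.
\]
In each case the two eigenvalues are the diagonal and off-diagonal entries of $\mat C_k$. Inserting the spectral expansions of $\tS$ and $\tX$ in \eqref{eq:prescribed} gives \eqref{eq:modes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By (F1) and (F2), each function $\bm c^\top\bm\Psi(g(\cdot))\bm c$ is the Laplace transform of a finite measure $\nu_{\bm c}\ge0$. With $H_{ij}:=\frac14(\nu_{\bm e_i+\bm e_j}-\nu_{\bm e_i-\bm e_j})$, we get
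\[
 \Psi_{ij}(g(x))=\int_{[0,\infty)}e^{-tx}H_{ij}({\rm d}t),\qquad x\ge0 .
\]
Uniqueness gives $\bm c^\top\mat H\bm c=\nu_{\bm c}$, so $\mat H$ is a positive semidefinite measure.

The variable $Z_i(u)-Z_j(v)$ is Gaussian with variance $D_{ij}(u,v)$. Writing $\iu$ for the imaginary unit, we therefore have
\[
 e^{-tD_{ij}(u,v)}=\mathbb E\,e^{\iu\sqrt{2t}\,(Z_i(u)-Z_j(v))}.
\]
Given $u_a$ and $\bm c_a$ as in \eqref{eq:psd}, put $h_j(t):=\sum_ac_{a,j}\,e^{\iu\sqrt{2t}\,Z_j(u_a)}$. These functions are uniformly bounded, so Fubini's theorem yields
\begin{equation}\label{eq:square}
 \sum_{a,b}\bm c_a^\top\mat K(u_a,u_b)\bm c_b
 =\mathbb E\sum_{i,j}\int_{[0,\infty)}h_i(t)\overline{h_j(t)}\,H_{ij}({\rm d}t).
\end{equation}
The sum under the expectation is non-negative for every bounded Borel function $\bm h:[0,\infty)\to\mathbb C^p$. Indeed, for simple $\bm h$ it is a sum of terms $\bm z^\top\mat H(A)\overline{\bm z}\ge0$, and the general case follows by uniform approximation. This proves \eqref{eq:psd}. The symmetry condition follows from $D_{ij}(u,v)=D_{ji}(v,u)$.

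For (a), take $\bm\Psi(x)=\psi(\xi x)\one_{p\times p}$; all the variances then equal $\psi(\xi g(0))$. For (b), take $\bm\Psi(x)=\int e^{-tx}\,\mat F({\rm d}t)$ and $g(x)=x^\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:properties}]
\emph{1.} Let $\bm a=\bm\delta_u-\bm\delta_v$, and let $\bm x$ solve $(\mat L+\bm e_o\bm e_o^\top)\bm x=\bm a$. Since $\one_n^\top\bm a=0$, multiplying by $\one_n^\top$ gives $\bm e_o^\top\bm x=0$. Thus $\mat L\bm x=\bm a$, and
\[
 \bm a^\top\tS\bm a=\bm a^\top\mat L^-\bm a=\bm x^\top\mat L\bm x=\bm a^\top\bm x .
\]
Each component of $\bm Z_E$ has the law of $B$, so $D_{ii}=d_R$ by \eqref{eq:dR}. Next, $Z_i(v)$ and $Z_j(v)$ have equal variances. Hence $\frac12(D_{ij}-D_{ii})$ is the diagonal entry of $\mat K_V+\mat K_E$ minus its off-diagonal entry, and \eqref{eq:modes} gives \eqref{eq:cross}.

\emph{2.} The proof of Proposition~\ref{prop:modes} shows that
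\[
 \tK=\sum_{k=1}^n\mat C_k\otimes\bm w_k\bm w_k^\top,\qquad
 \bm\Theta=\sum_{k=1}^n\M(q_k,-\alpha)\otimes\bm w_k\bm w_k^\top .
\]
These are orthogonal direct sums, so we may argue for each $k$ separately. By \eqref{eq:r}, $r_k$ solves $(\alpha(p-1)r_k-m_k)r_k=\alpha$, that is, $(q_k-\alpha(p-2))r_k=\alpha$. Together with \eqref{eq:q}, this gives
\[
 \M(q_k,-\alpha)\M(1,r_k)=\M\big(q_k-\alpha(p-1)r_k,\ (q_k-\alpha(p-2))r_k-\alpha\big)=\mu_k\mat I_p .
\]
For $k<n$, the matrix $\M(q_k,-\alpha)$ is therefore the inverse of the positive definite matrix $\mat C_k$. For $k=n$, we have $q_n=\alpha(p-1)$ and $\M(q_n,-\alpha)=\alpha p\,\bm\Pi=\mat C_n^-$. The only null direction of either sum is $\one_p\otimes\bm w_n$.

\emph{3.} Put $\bm z=\bm e_i\otimes\bm\delta_u-\bm e_j\otimes\bm\delta_v$. By independence, $D_{ij}(u,v)\ge\bm z^\top\tK\bm z$. The vector $\bm z$ is orthogonal to $\one_{np}$, and is non-zero unless $(i,u)=(j,v)$. Now apply part 2.
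\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
By (F1), $\psi$ is strictly decreasing. So $\psi(\xi g(\cdot))$ is not constant, and its representing measure $\nu$ has $\nu((0,\infty))>0$. In case (a), the right side of \eqref{eq:square} is $\int\mathbb E|\sum_jh_j(t)|^2\,\nu({\rm d}t)$. If it vanishes, then for some $t>0$ we have $\sum_jh_j(t)=0$ almost surely.

Let the $u_a$ be distinct. Represent the variables $Z_j(u_a)$, jointly in law, as $\bm x_{a,j}^\top\bm W$ with $\bm W$ a standard Gaussian vector. The vectors $\bm x_{a,j}$ are distinct by Proposition~\ref{prop:properties}(3). The continuous function $\bm y\mapsto\sum_{a,j}c_{a,j}\exp(\iu\sqrt{2t}\,\bm x_{a,j}^\top\bm y)$ vanishes almost everywhere, hence everywhere. Exponentials with distinct frequencies are linearly independent, so all $c_{a,j}$ are zero.
\end{proof}

\section{A Worked Example}\label{app:example}
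We revisit the path on $v_1,v_2,v_3$ with unit edges from \citet[Appendix~B]{fpeaa}. Here
\[
 \mu_1=1,\quad \bm w_1=\tfrac1{\sqrt2}(1,0,-1)^\top,\qquad
 \mu_2=3,\quad \bm w_2=\tfrac1{\sqrt6}(1,-2,1)^\top,
\]
and $d_R(v_1,v_3)=2$. Equation~\eqref{eq:cross} reads
\[
 D_{12}(v_1,v_3)-2=\frac2{3\alpha p}-(1-r_1)+\frac{1-r_2}9 .
\]
For $p=3$ and $\alpha=35/36$, Equation~\eqref{eq:r} gives $r_1=7/10$ and $r_2=5/14$, so the right side is $\frac8{35}-\frac3{10}+\frac1{14}=0$. This identifies exactly the crossing point $\alpha\approx0.97222$ reported in that paper. For $\alpha=1/p$ and $p\to\infty$, both $r_1$ and $r_2$ tend to $0$, and the right side tends to $-2/9$, again in agreement with it.

\end{document}
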